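# Exact risk and a sparsity transition for $l^1$-regularized support vector machines regression in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limits of the risk and of the fraction of non-zero coefficients of support vector machines regression with an $l^1$-regularizer, when the sample size $m$ and the dimension $n$ grow proportionally. The inputs are uniform on the sphere. The kernel is $h(x\cdot x')$, where $h$ is non-affine, has nonnegative Taylor coefficients and satisfies $h'(0)>0$. The output is an odd Lipschitz function of one linear feature, plus symmetric noise with a positive regular density. The regularization parameter is $\nu/m$, with $\nu$ different from $\gamma=h(1)-h(0)-h'(0)$. Both limits are expressed through eight scalar equations. When $m/n$ is large enough, the fraction of non-zero coefficients jumps as $\nu$ crosses $\gamma$, although the risk on both sides is close to that of the best linear predictor.

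*Keywords:* Support vector machines regression; Coefficient regularization; Sample dependent hypothesis space; High-dimensional asymptotics; Phase transition

## 1. Introduction

Let $X$ be the unit sphere of $\mathbb R^n$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$. Fix $\varepsilon>0$ and write $|t|_\varepsilon=\max\{|t|-\varepsilon,0\}$. The risk of a function $f$ is
$$\mathcal E(f):=\int|y-f(x)|_\varepsilon\,d\rho .$$

**Definition 1.1.** Let $K$ be a Mercer kernel with Gram matrix $\mathbf K=(K(x_i,x_j))_{i,j=1}^m$. Support vector machines regression (SVMR) with $l^1$-regularizer returns $f_{\mathbf z,\lambda}=\sum_i a_i^{\mathbf z}K(x_i,\cdot)$, where $a^{\mathbf z}$ is any measurably chosen minimizer of
$$\Phi(a):=\frac1m\sum_{i=1}^m|y_i-(\mathbf Ka)_i|_\varepsilon+\lambda\sum_{i=1}^m|a_i|,\qquad a\in\mathbb R^m.\tag{1.1}$$

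Tong, Chen and Yang [14] proved a learning rate for (1.1), building on the analysis of sample dependent hypothesis spaces in [16,17]. Sharper rates for the quadratic loss were obtained in [9,10]. The paper [10] also bounds the fraction of non-zero coefficients for $l^q$-regularizers with $q<1$. These results are upper bounds in a fixed dimension. On the sphere the rate in [14] is no better than $m^{-1/(n-1)}$, which tends to 1 when $m$ is proportional to $n$. In that regime it tells us neither how well the scheme predicts nor whether it is sparse.

Exact limits in the proportional regime are known for the lasso [1], regularized M-estimators [12] and linear SVMR [11]. Their proofs use a design matrix with independent entries. Kernel ridge regression in high dimension [6,8] is studied through its closed form. Scheme (1.1) has neither feature. Each input is both a data point and a center, so the matrix of the linear program is symmetric. Moreover, neither the loss nor the regularizer is strictly convex.

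In this paper we obtain what is, to our knowledge, the first exact high-dimensional description of (1.1). We assume uniform inputs, a dot product kernel, a symmetric single-index model for the outputs, $m/n\to\delta$, and $\lambda=\nu/m$ with $\nu\ne\gamma$. The precise conditions are (A1)–(A3) below. We prove two results.

- The risk, the fraction of non-zero coefficients, and the joint empirical law of outputs, coefficients and fitted values converge. The limits are given by a scalar saddle point problem (Theorem 6.1).
- For every sufficiently large fixed $\delta$, the limiting fraction of non-zero coefficients is discontinuous at $\nu=\gamma$. Just below $\gamma$ it exceeds a positive constant independent of $\delta$. Everywhere above $\gamma$ it is $O(\delta^{-1/3})$ (Theorem 6.2).

For the Gaussian kernel $e^{-|x-x'|^2/2}$, the jump occurs at $\lambda=(1-2/e)/m$.

Our method is to replace $\mathbf K$ by an operator on an $L^2$ space and to prove uniqueness for the resulting linear program. Several ingredients come from earlier work. The linearization of $\mathbf K$ is due to El Karoui [5]. We use Gaussian conditioning as in [1,3], and a comparison inequality after conditioning as in [4]. Describing a Gaussian matrix by an isometry and its adjoint is familiar from free probability [15] and is implicit in [18]. Convex problems on $L^2$ spaces were used for independent designs in [2].

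Section 2 gives the assumptions and the limit system, and Section 3 shows that this system is solvable. Section 4 studies the limit program. Section 5 proves convergence of the coefficients. The two main theorems are derived in Section 6.

## 2. Preliminaries

We make the following assumptions throughout.

**(A1)** $K(x,x')=h(x\cdot x')$, where $h(t)=\sum_{j\ge0}h_jt^j$, $h_j\ge0$, $h_1=1$ and $0<\gamma:=\sum_{j\ge2}h_j<\infty$.

**(A2)** The input $x$ is uniform on $X$, and $y=\varphi(\sqrt n\,x\cdot e)+\zeta$ for a unit vector $e$ and a fixed odd Lipschitz function $\varphi$. The noise $\zeta$ is independent of $x$ and has finite variance. It has a fixed even, positive, $C^1$ density $\varpi$ with $\int\varpi'^2/\varpi<\infty$.

**(A3)** $m/n\to\delta\in(0,\infty)$ and $\lambda=\nu/m$, where $\nu>0$ is fixed and $\nu\ne\gamma$.

The condition $h_1=1$ only normalizes $h_1>0$, since multiplying $K$ and $\lambda$ by the same constant does not change $f_{\mathbf z,\lambda}$.

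For vectors of any length we write $|\cdot|$ for the Euclidean norm, $\langle v,v'\rangle=v\cdot v'/m$ and $\|v\|=|v|/\sqrt m$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Limits of random quantities are in probability, and $C$ denotes constants that may change from line to line. Let $U(u)=\varepsilon|u|$ for $|u|\le1$ and $U(u)=\infty$ otherwise. This is the convex conjugate of $|\cdot|_\varepsilon$.

**Definition 2.1.** Let $c\ge0$, $p,q>0$ and $r,\chi\in\mathbb R$. We denote by $\xi=(a,u)^T$ the unique saddle point of
$$\min_a\max_u\Big\{\nu|a|+\frac q2a^2-\chi a-(\gamma+c)au+ru-U(u)-\frac p2u^2\Big\}.$$
Equivalently,
$$\chi+(\gamma+c)u-qa\in\nu\,\partial|a|,\qquad r-(\gamma+c)a-pu\in\partial U(u).\tag{2.1}$$

The map $(r,\chi)\mapsto\xi$ is odd, Lipschitz and piecewise affine, and it depends continuously on $(c,p,q)$.

Now let $s\sim N(0,1)$, $\zeta$ and $\omega\sim N(0,\Sigma)$ be independent, where $\Sigma$ is a positive definite $2\times2$ matrix. For $\beta\in\mathbb R^2$ we evaluate $\xi$ at
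$$r=y-\beta_1s-\omega_1,\qquad\chi=\beta_2s+\omega_2,\qquad\text{where }y=\varphi(s)+\zeta .$$
Put
$$B=\begin{pmatrix}c&p\\-q&c\end{pmatrix},\qquad w=B\xi,\qquad k=\beta s+\omega+\gamma\xi+w .$$
Then (2.1) says that $k_2\in\nu\,\partial|a|$ and $y-k_1\in\partial U(u)$.

We say that $\xi$ is in state $ij$, where $i$ is the indicator of $a\neq0$ and $j$ is the indicator of $0<|u|<1$. Let $\pi_{ij}$ be the probability of this state. By (2.1), the Jacobian $D=\partial\xi/\partial\omega$ is almost surely
$$-(\gamma I+B)^{-1},\qquad\begin{pmatrix}0&1/q\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\-1/p&0\end{pmatrix},\qquad0\tag{2.2}$$
in the states $11,10,01,00$ respectively. Write $\bar D=\mathbb ED$ and $d=(\gamma+c)^2+pq$. Then
$$I-\delta\bar D=\begin{pmatrix}A&-P\\Q&A\end{pmatrix},$$
where
$$A=1+\frac{\delta\pi_{11}(\gamma+c)}d,\qquad qP=\delta\Big(\pi_{10}+\frac{\pi_{11}pq}d\Big),\qquad pQ=\delta\Big(\pi_{01}+\frac{\pi_{11}pq}d\Big).\tag{2.3}$$
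Gaussian integration by parts gives $\mathbb E\,\xi\omega^T=\bar D\Sigma$.

**Definition 2.2.** A solution of the *limit system* is a triple $(\beta,\Sigma,B)$, with $\Sigma$ positive definite and $c,p,q>0$, such that
$$\beta=\delta\,\mathbb E\,s\xi,\qquad\Sigma=\delta\,\mathbb E\,ww^T,\qquad B^{-1}=I-\delta\bar D.\tag{2.4}$$

These are eight equations in eight unknowns.

**Lemma 2.1.** *Every solution of (2.4) has the following properties.*

(a) $\mathbb E\xi=0$ *and* $\Sigma=\delta\,\mathbb E\,\xi(\omega+w)^T$.

(b) *Almost surely, $a\ne0$ if and only if $|k_2|=\nu$, and $0<|u|<1$ if and only if $|y-k_1|=\varepsilon$.*

(c) *$0<\pi_{10}=\pi_{01}<1/\delta$. The variable $a$ is unbounded, and the event $\{a=0,\ \varepsilon<y-k_1<\varepsilon+1\}$ has positive probability.*

(d) *$\delta B\,\mathbb E(DD^*)B^*=I$, where adjoints refer to the inner product $qaa'+puu'$ on $\mathbb R^2$.*

**Proof.** The pair $(r,\chi)$ is symmetric and $\xi$ is odd, so $\mathbb E\xi=0$. Also $\delta\,\mathbb E\,\xi(\omega+w)^T=\delta\bar D\Sigma+B^{-1}\Sigma=\Sigma$. This proves (a).

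The pair $(r,\chi)$ has a positive density on $\mathbb R^2$, and the equivalences in (b) fail only on finitely many curves. The positivity and unboundedness assertions in (c) follow from this density and (2.1). By (2.4), $P=p/(c^2+pq)$ and $Q=q/(c^2+pq)$. Thus $qP=pQ<1$, and (2.3) gives the rest of (c).

Finally, $BB^*=(c^2+pq)I$. By (2.2) and (c),
$$\mathbb E\,DD^*=\Big(\frac{\pi_{11}}d+\frac{\pi_{10}}{pq}\Big)I=\frac P{\delta p}I,$$
which proves (d). □

We next linearize the kernel. Take $e$ to be the first coordinate vector. Realize $x_i$ as the normalization of $(s_i/\sqrt n,G_i)$, where $\mathbf s=(s_i)$ is standard Gaussian and $G_i$ is the $i$th row of an independent $m\times(n-1)$ matrix $G$ with independent $N(0,1/n)$ entries. Define
$$\widetilde{\mathbf K}=\gamma I+GG^T+\mathbf s\mathbf s^T/n,\qquad b(v)=(h_0+h_2/n)\sum_iv_i .$$

**Proposition 2.1.** *Uniformly for $v\in\mathbb R^m$ with $\|v\|\le1$, we have $\|\mathbf Kv-\widetilde{\mathbf K}v-b(v)\mathbf 1\|\to0$ and*
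$$\sum_iv_iK(x_i,x)-b(v)-x\cdot(\mathbf s\cdot v/\sqrt n,\ G^Tv)\to0\quad\text{in }L^2_{\rho_X}.$$

**Proof.** Let $Y_i=(s_i/\sqrt n,G_i)$. By [5, Theorem 2.1], the matrices
$$\big((Y_i\cdot Y_j)^2\big)-I-\mathbf 1\mathbf 1^T/n\qquad\text{and}\qquad\big((Y_i\cdot Y_j)^3\big)-I$$
tend to zero in operator norm. Since $\max_i||Y_i|-1|\to0$, replacing $Y_i$ by $x_i$ changes the matrices of degrees one, two and three by $o_P(1)$ in operator norm. The terms of degree at least four contribute $O_P(n^{-2}\log^2n)$ to each off-diagonal entry, uniformly. This proves the first statement.

For the second, the terms of degree at least three have $L^2$ norm at most $Cn^{-3/2}\sum|v_i|\to0$. Let $M=\sum v_ix_ix_i^T$. The quadratic form $x^TMx$ has mean $\sum v_i/n$ and variance at most $2\operatorname{tr}(M^2)/n^2$. Here $\operatorname{tr}(M^2)=\sum v_iv_j(x_i\cdot x_j)^2=O_P(m)$, so the variance tends to zero. In the linear term we may again replace $x_i$ by $Y_i$. □

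## 3. Solvability of the limit system

**Theorem 3.1.** *The system (2.4) has a solution.*

**Proof.** *Step 1: a regularized system.* Fix $0<\mu\le1$ and $L>0$. Consider the compact convex set of parameters given by
$$\Sigma\succeq0,\qquad|\beta|+\operatorname{tr}\Sigma\le L,\qquad0\le c\le1,\qquad0\le p,q\le\delta/\mu .$$
Take $\omega\sim N(0,\Sigma+\mu I)$, and define $\xi$ using $p'=p+\mu$ and $q'=q+\mu$ in place of $p,q$. Keep the formulas for $B,w,k$ unchanged. Then (2.3) holds with $p',q'$, so $A\ge1$ and $0\le P,Q\le\delta/\mu$. The optimality conditions become
$$k_2-\mu a\in\nu\,\partial|a|,\qquad\eta:=y-k_1-\mu u\in\partial U(u).\tag{3.1}$$

Map $(\beta,\Sigma,B)$ to
$$\big(\theta\delta\,\mathbb Es\xi,\ \ \theta\delta\,\mathbb Eww^T,\ \ (I-\delta\bar D)^{-1}\big),$$
where $\theta\in(0,1]$ is the largest factor that respects the bound $L$. This map sends the parameter set into itself. It is continuous because $\bar D=\mathbb E(\xi\omega^T)(\Sigma+\mu I)^{-1}$. By Brouwer's theorem it has a fixed point, and there
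$$(c,p,q)=\frac{(A,P,Q)}{A^2+PQ}.\tag{3.2}$$

At the fixed point, $\mathbb E\,\xi\omega^T=\mu\bar D+\theta\,\mathbb E(w-\xi)w^T$. So $\mathbb E\,\xi k^T$ is a symmetric matrix plus $\mu\bar D+(1-\theta)\mathbb E\,\xi w^T$. It follows that
$$\mathbb E(ak_2-uk_1)=\frac{\mu(P+Q)}\delta-(1-\theta)\,\mathbb E(qa^2+pu^2)\le2 .$$
Since $u\eta\ge|\eta|-\varepsilon$, conditions (3.1) now give
$$\nu\|a\|_1+\|\eta\|_1+\mu\,\mathbb E|\xi|^2\le\|y\|_1+\varepsilon+2.\tag{3.3}$$
In particular $\theta=1$ once $L$ is large enough, depending on $\mu$. We fix such a point for each $\mu$ and let $\mu\to0$.

*Step 2: upper bounds.* We have $w-\xi=\delta\bar Dw$ and $\delta\,\mathbb Eww^T\preceq\mathbb E\omega\omega^T$. The vector $\bar D\omega$ is the orthogonal projection of $\xi$ onto the span of $\omega_1,\omega_2$. The $L^2$ and $L^4$ norms of centered Gaussian variables are proportional, so Hölder's inequality gives
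$$\|w_1-a\|_2+|\beta_1|\le C\|a\|_{4/3},\qquad\|w_2-u\|_2+|\beta_2|\le C.\tag{3.4}$$
Also $\|w_1\|_2\le C\|\omega_1\|_1$ and $\omega_1=y-\eta-\mu u-\beta_1s-\gamma a-w_1$. By (3.3) and (3.4),
$$\|a\|_2\le C(1+\|a\|_{4/3})\le C\big(1+\|a\|_1^{1/2}\|a\|_2^{1/2}\big).$$
Hence $\xi$ and $w$ are bounded in $L^2$, and $\beta$ and $\Sigma$ are bounded.

The variable $\xi$ depends on $\zeta$ and $\omega_1$ only through $\zeta-\omega_1$. The first column of $\bar D$ therefore equals $\mathbb E[\xi\,\varpi'(\zeta)/\varpi(\zeta)]$, which is bounded by (A2). So $A$, $Q$ and $q\le Q$ are bounded. Pass to a subsequence along which $\beta,\Sigma,A,Q,c,q$ converge.

Below we repeatedly use that $r-\zeta$ and $\chi$ are bounded in $L^2$ and independent of $\zeta$, whose density is positive.

*Step 3: $\lim q>0$.* Suppose that $q\to0$. By (2.1), $|\chi|\le\nu+\gamma+1+q'|a|$, and $q'a\to0$. Since $\chi$ is centered Gaussian, its variance tends to zero. As $\delta\|w_2\|_2^2=\Sigma_{22}\le\|\chi\|_2^2$, we get $w_2\to0$. Thus
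$$\gamma u+o_P(1)\in\nu\,\partial|a|.\tag{3.5}$$

Assume first that $Q\to0$. Then $u=Qw_1+Aw_2\to0$, so $\mathrm{Prob}\{a\ne0\}\to0$ by (3.5). Consequently $a\to0$ in $L^{4/3}$, and $w_1\to0$ in $L^1$ by (3.4). Hence $\eta=r+o_P(1)$. But $|\eta|\le\varepsilon$ unless $|u|=1$, while $\mathrm{Prob}\{|r|>\varepsilon+1\}$ is bounded below. This is a contradiction.

Assume next that $\lim Q>0$. By (3.2), $P\to\infty$ and $p\to1/\lim Q$. Since $\nu\notin\{0,\gamma\}$, relation (3.5) gives $\pi_{10}\to0$. On the other hand, for a small fixed $t>0$ the state is $01$ whenever $\varepsilon<r<\varepsilon+t$ and $|\chi|<\nu/2$. So $\pi_{01}$ is bounded below. This contradicts the following consequence of (2.3) and (3.2):
$$\delta(\pi_{01}-\pi_{10})=p'Q-q'P=\mu(Q-P)\le\mu Q .$$

*Step 4: the remaining parameters.* Since $q\le1/P$, the number $P$ is bounded. By (3.2), $\lim c>0$, and we may assume that $p$ converges. For each $L_1$ there is an $L_2$, independent of small $\mu$, such that
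$$u=1\quad\text{on}\quad\{|\chi|\le L_1,\ r>L_2\}.\tag{3.6}$$

Suppose that $p\to0$. Then $P\to0$, and $\pi_{10}\to0$ by (2.3). So on the event (3.6), apart from a set of vanishing probability, we have $a=0$ and $|\chi+\gamma+c|\le\nu$. Taking $L_1$ large shows that the variance of $\chi$ tends to zero, and hence $w_2\to0$. But $w_2=c$ when $(a,u)=(0,1)$, a contradiction.

Thus $c,p,q$ have positive limits, and the first two equations of (2.4) pass to the limit. Suppose the limit $\Sigma$ were singular. Then $a$ and $u$ would be linearly dependent. By (3.6), $u\ne0$, so $a$ would be bounded. By (2.1), $\chi$ would then be bounded, so $\chi=0$ and $w_2=cu-qa=0$. On $\{u=1\}$ we would have $a>0$ and $\nu=k_2=\gamma$, contrary to (A3).

So $\Sigma$ is positive definite, and the third equation of (2.4) also passes to the limit. □

## 4. The limit program

From now on we fix an arbitrary solution of (2.4). Let $\mathcal G$ be a separable infinite-dimensional closed space of centered, jointly Gaussian variables. We take it to contain $\omega_1,\omega_2$ and to be independent of $(s,\zeta)$. Let $H$ be the $L^2$ space of the $\sigma$-algebra generated by $s$, $\zeta$ and $\mathcal G$.

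Since $\mathbb E\omega\omega^T=\delta\,\mathbb Eww^T$, there is a linear isometry $S:H\to\mathcal G\subset H$ with $\sqrt\delta\,Sw_j=\omega_j$ for $j=1,2$. Operators act on pairs coordinatewise.

**Definition 4.1.** The limit Gram operator is the bounded self-adjoint operator
$$\mathcal Kv=\gamma v+(I+\sqrt\delta S)(I+\sqrt\delta S^*)v+\delta\,\mathbb E(sv)\,s .$$
The *primal program* is to minimize
$$\mathcal P(a',b)=\mathbb E|y-\mathcal Ka'-b|_\varepsilon+\nu\,\mathbb E|a'|$$
over $H\times\mathbb R$. The *dual program* is to maximize $\mathcal D(u')=\mathbb E(yu'-\varepsilon|u'|)$ over all $(u',b')\in H\times\mathbb R$ with $|u'|\le1$ and $|\mathcal Ku'+b'|\le\nu$.

The projection of $\xi$ onto $\mathcal G$ is $\bar D\omega$. Hence $\sqrt\delta S^*\xi=\delta\bar Dw=w-\xi$, and therefore $\mathcal K\xi=k$.

**Theorem 4.1.** *The unique solutions of the primal and dual programs are $(a,0)$ and $(u,0)$, and $\mathcal P(a,0)=\mathcal D(u)$.*

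**Proof.** Take feasible pairs with $b\,\mathbb Eu'=b'\,\mathbb Ea'$, and put $\eta'=y-\mathcal Ka'-b$. Then
$$\mathcal P(a',b)-\mathcal D(u')=\mathbb E\big[\nu|a'|-a'(\mathcal Ku'+b')\big]+\mathbb E\big[|\eta'|_\varepsilon+\varepsilon|u'|-u'\eta'\big].\tag{4.1}$$
Both integrands are nonnegative, and by (2.1) they vanish for $(a,0)$ and $(u,0)$. Since $\mathbb E\xi=0$, identity (4.1) applies whenever one of the two pairs is $(a,0)$ or $(u,0)$. These pairs are therefore optimal and have the same value.

Let $(a',b)$ and $(u',b')$ be any solutions, and put $\Delta=(a'-a,u'-u)^T$. By (4.1) and Lemma 2.1(b),
$$\begin{aligned}
&\Delta_1=0\ \text{ on }\{a=0\},&&\mathcal K\Delta_1+b=0\ \text{ on }\{0<|u|<1\},\\
&\Delta_2=0\ \text{ off }\{0<|u|<1\},\quad&&\mathcal K\Delta_2+b'=0\ \text{ on }\{a\ne0\}.
\end{aligned}\tag{4.2}$$

Let $\mathcal F=\sigma(s,\zeta,\omega)$, $v=(I+\sqrt\delta S^*)\Delta$ and $t=v-B\Delta$. For some $\mathcal F$-measurable $l\in H^2$,
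$$\mathcal K\Delta+(b,b')^T=(\gamma I+B)\Delta+t+\sqrt\delta Sv+l .$$
Comparing (4.2) with (2.2) in each of the four states gives
$$\Delta=D\,(t+\sqrt\delta Sv+l).\tag{4.3}$$

Let $W=\operatorname{span}(a,u)=\operatorname{span}(w_1,w_2)$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. The Gaussian space $S(W^\perp)$ is independent of $\mathcal F$. Hence $\Pi S^*$ annihilates $\mathcal F$-measurable variables, and $\Pi S^*(D\,Sv)=\bar D\,\Pi v$. Applying $\sqrt\delta\,\Pi S^*$ to (4.3) yields
$$\Pi(v-\Delta)=\sqrt\delta\,\Pi S^*(D\,\Pi t)+\delta\bar D\,\Pi v .$$
Since $I-\delta\bar D=B^{-1}$, this says that $\Pi t$ is a fixed point of
$$\mathcal T=\sqrt\delta\,B\,\Pi S^*D .$$

Give $\mathbb R^2$ the inner product of Lemma 2.1(d). By that lemma and independence, $\mathcal T^*x=\sqrt\delta D^*S\Pi B^*x$ has the same norm as $\Pi x$, for every $x\in H^2$. So $\mathcal T$ has norm at most 1. Such an operator has the same fixed points as its adjoint, and thus
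$$\Pi t=\sqrt\delta\,D^*S\Pi B^*t.\tag{4.4}$$

By (4.3) and (4.4), $\Delta$ is Gaussian conditionally on $\mathcal F$. But $|u'|\le1$, and $\nu|a'|=a'k_2$ by (4.1). So each coordinate of $\Delta$ is conditionally bounded on at least one side. Its conditional variance must vanish, which means that $\Delta$ is $\mathcal F$-measurable.

It follows that $S^*\Delta\in W^2$, so $v$, $t$ and $\Pi t$ are $\mathcal F$-measurable. By (4.4), $\Pi t$ has conditional mean zero, and hence $\Pi t=0$. On the other hand, $\Pi t=(I-B)\Pi\Delta$ and $\det(I-B)=(1-c)^2+pq>0$. Therefore $\Delta_1,\Delta_2\in W$.

Since $\Delta_1$ vanishes in state $01$, we have $\Delta_1=\alpha a$ for a constant $\alpha$. By (4.2), $\alpha(y-\varepsilon\operatorname{sgn}u)+b=0$ in that state. As $y$ has no atoms, $\alpha=b=0$. Finally, $\Delta_2$ is bounded, so it is a multiple of $u$, and it vanishes on $\{u=1\}$. Hence $\Delta_2=0$, and $b'=0$ by (4.2). □

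The relation between $\xi$ and $S$ is circular, since $\xi$ is a function of $\omega=\sqrt\delta\,SB\xi$. Uniqueness lets us approximate $\xi$ without this circularity.

Call $v\in H$ *computable* if it is the last term of a finite sequence $v_1,\dots,v_l$ in $H$ in which each $v_j$ is a function of $(s,\zeta,Sv_1,\dots,Sv_{j-1})$. Let $H_c$ be the closure of the set of computable elements. It is the $L^2$ space of the $\sigma$-algebra $\mathcal F_c$ that they generate.

**Corollary 4.1.** *The space $H_c$ is invariant under $\mathcal K$ and contains $a$ and $u$. It has an orthonormal basis $(\psi_j)$ such that, with $g_j=S\psi_j$, each $\psi_j$ is a function of $(s,\zeta,g_1,\dots,g_{j-1})$.*

**Proof.** For a sequence as above, $Sv_j$ is computable and $S^*v_j\in\operatorname{span}(v_1,\dots,v_{j-1})$. So $H_c$ is invariant under the self-adjoint operator $\mathcal K$, and $\mathbb E(\cdot\mid\mathcal F_c)$ commutes with $\mathcal K$. By Jensen's inequality, this conditional expectation maps solutions of each program to solutions. Theorem 4.1 then gives $a,u\in H_c$.

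To obtain the basis, concatenate the sequences belonging to a countable dense set of computable elements and apply the Gram–Schmidt procedure. □

## 5. Convergence of the coefficients

Let $H_T=L^2(\sigma(s,\zeta,g_1,\dots,g_T))$. The union of these spaces is dense in $H_c$. We write $W_2$ for the quadratic Wasserstein distance.

**Proposition 5.1.** *On an enlarged probability space, one can attach to each $v\in H_c$ a random vector $\hat v\in\mathbb R^m$, with $\hat s=\mathbf s$ and $\hat\zeta=(\zeta_i)$, so that the following hold.*

(a) *For fixed $v_1,\dots,v_l$, the empirical law of the rows of $(\hat v_1,\dots,\hat v_l)$ converges in $W_2$ to the law of $(v_1,\dots,v_l)$.*

(b) $\|\widetilde{\mathbf K}\hat v-\widehat{\mathcal Kv}\|\to0$.

(c) *Suppose that $\|\Delta\|=O_P(1)$ and $\langle\Delta,\hat v\rangle\to0$ for all $v\in H_c$. Then for each fixed $T$ there is a copy $G'$ of $G$, independent of $\{\hat v:v\in H_T\}$, such that*
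$$\|\widetilde{\mathbf K}\Delta-(\gamma I+G'G'^T)\Delta\|\to0 .$$

**Proof.** We construct independent standard Gaussian vectors $\hat g_j\in\mathbb R^m$, independent of $(\hat s,\hat\zeta)$, and $\langle\cdot,\cdot\rangle$-orthonormal vectors $\tau_j\in\mathbb R^{n-1}$. For $v\in H_T$, we define $\hat v$ by applying the function that represents $v$ to the rows of $(\hat s,\hat\zeta,\hat g_1,\dots,\hat g_T)$. For such elements, (a) is the law of large numbers.

Suppose that for $i<j$ we have revealed $G^T\hat\psi_i\in\operatorname{span}(\tau_1,\dots,\tau_i)$, $G\tau_i$ and $\hat g_i$. Let $\Pi_L$ and $\Pi_R$ project onto the spans of the vectors $\hat\psi_i$ and $\tau_i$ used so far. Conditionally on the past, $\Pi_L^\perp G\Pi_R^\perp$ has the same law as if $G$ were a fresh Gaussian matrix.

The vector $\hat\psi_j$ is determined by the past. Reveal $G^T\hat\psi_j$. Its component
$$\Pi_R^\perp G^T\hat\psi_j=\Pi_R^\perp G^T\Pi_L^\perp\hat\psi_j$$
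has norm tending to 1. Let $\tau_j$ be the normalization of this component.

Next reveal $G\tau_j$. Its projection onto $\operatorname{span}(\hat\psi_1,\dots,\hat\psi_j)$ is $\hat\psi_j+o_P(1)$. The rest is $\sqrt{m/n}$ times a standard Gaussian vector in the orthogonal complement. Adding an independent standard Gaussian vector from the span completes that vector to $\hat g_j$. By induction,
$$G\tau_j=\hat\psi_j+\sqrt\delta\,\hat g_j+o_P(1),\qquad G^T\hat\psi_j=\tau_j+\sqrt\delta\sum_{i<j}\mathbb E(\psi_jg_i)\,\tau_i+o_P(1).\tag{5.1}$$
Since $S^*\psi_j=\sum_{i<j}\mathbb E(\psi_jg_i)\psi_i$, this proves (b) for finite combinations of the $\psi_j$.

For $v$ outside $\bigcup_T H_T$, let $\hat v$ be the vector attached to a partial sum of its expansion in $(\psi_j)$, whose length tends to infinity sufficiently slowly. Since $\widetilde{\mathbf K}$ has operator norm $O_P(1)$, statements (a) and (b) extend to $H_c$ by density.

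For (c), stop after $T$ steps. Take a copy $G''$ of $G$ independent of everything else, and set
$$G'=G''+\Pi_L^\perp(G-G'')\Pi_R^\perp .$$
This is a copy of $G$ independent of the first $T$ steps. By the hypothesis on $\Delta$ and (5.1), the vectors $\Pi_L\Delta$, $\Pi_RG^T\Delta$ and $\Pi_LGG^T\Delta$ tend to zero. So do $\Pi_RG''^T\Delta$ and $\Pi_LG''G^T\Delta$, by the independence of $G''$ and the bounded rank of the projections. Therefore
$$(G-G')^T\Delta\to0,\qquad(G-G')G^T\Delta\to0 .$$
Together with $\langle\Delta,\mathbf s\rangle\to0$, this proves (c). □

Theorem 4.1 will control every direction $\hat v$. The next lemma excludes deviations that are orthogonal to all these directions. The identity $\pi_{10}=\pi_{01}$ is what makes it applicable.

**Lemma 5.1.** *Let $0<\pi<1/\delta$ and $\pi',L,\alpha>0$. There is a $\kappa>0$ with the following property. Let $I,J,F\subset\{1,\dots,m\}$ be deterministic sets with $F\cap(I\cup J)=\emptyset$ and*
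$$|I\setminus J|\le(\pi+\kappa)m,\qquad|J\setminus I|\ge(\pi-\kappa)m,\qquad|F|\ge\pi'm .$$
*Put $M=\gamma I_m+GG^T$. With probability tending to 1, uniformly in these sets, no $\Delta$ with $\|\Delta\|\ge\alpha$ satisfies*
$$|\Delta_i|\le\kappa\ \ (i\notin I),\qquad|(M\Delta)_i|\le\kappa\ \ (i\in J),\qquad(M\Delta)_i\le L\ \ (i\in F)\tag{5.2}$$
*for all but $\kappa m$ indices.*

**Proof.** Fix the exceptional set $N$, with $|N|\le\kappa m$. Partition the indices into
$$I_1=(I\cap J)\setminus N,\qquad I_2=(I\setminus J)\cup N,\qquad I_3=I^c\setminus N .$$
A subscript $(j)$ denotes restriction to the rows in $I_j$. Constants in this proof do not depend on $\kappa$, provided $\kappa$ is small.

Since $\delta\pi<1$, outside an event of probability $Ce^{-m/C}$ the norm of $G$ is at most $C$ and the least singular value of $G_{(2)}^T$ is at least $1/C$.

Suppose that $\Delta$ satisfies (5.2) outside $N$, and let $v=G^T\Delta$. Then $\|\Delta_{(3)}\|\le\kappa$ and $\|\gamma\Delta_{(1)}+G_{(1)}v\|\le\kappa$. Consequently
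$$v+\gamma^{-1}G_{(1)}^TG_{(1)}v=G_{(2)}^T\Delta_{(2)}+O(\kappa).$$
This gives $\|\Delta\|\le C(\|v\|+\kappa)$. It also shows that $v$ is within $C\kappa$ of a vector $v_0$ in a subspace of dimension at most $|I_2|$ determined by $G_{(1)}$ and $G_{(2)}$. If $\|\Delta\|\ge\alpha$, then $\|v_0\|\ge1/C$.

The restriction of $\sqrt n\,G_{(3)}$ to this subspace is a standard Gaussian matrix $\Gamma$. After normalizing $v_0$, conditions (5.2) give
$$\min_{|x|=1}\operatorname{dist}(\Gamma x,\mathcal C)\le C\kappa\sqrt m.\tag{5.3}$$
Here the distance is Euclidean, and
$$\mathcal C=\{t\in\mathbb R^{I_3}:\ t_i=0\text{ on }J,\ \ t_i\le L'\text{ on }F\}$$
for a constant $L'$ independent of $\kappa$.

Write $\operatorname{dist}(t,\mathcal C)=\max_{|x'|\le1}\big(x'\cdot t-\sup_{t'\in\mathcal C}x'\cdot t'\big)$. Gordon's min-max comparison ([7]; see [13, Theorem 3]) gives, for every real $R$,
$$\mathrm{Prob}\Big\{\min_{|x|=1}\operatorname{dist}(\Gamma x,\mathcal C)<R\Big\}\le2\,\mathrm{Prob}\{\operatorname{dist}(g,\mathcal C)-|g'|\le R\},$$
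where $g\in\mathbb R^{I_3}$ and $g'\in\mathbb R^{I_2}$ are independent standard Gaussian vectors. We have
$$\mathbb E\operatorname{dist}(g,\mathcal C)^2\ge m\big[\pi-2\kappa+(\pi'-\kappa)\,\mathbb E(s-L')_+^2\big],\qquad\mathbb E|g'|^2\le m(\pi+2\kappa).$$
The gap between these two quantities is at least $m/C$ for small $\kappa$. By Gaussian concentration, (5.3) has probability at most $Ce^{-m/C}$.

There are at most $e^{m\kappa\log(e/\kappa)}$ choices of $N$. A union bound completes the proof for small $\kappa$. □

The dual of (1.1) is to maximize $\frac1m\sum_i(y_iu_i'-\varepsilon|u_i'|)$ subject to $|u_i'|\le1$ and $|(\mathbf Ku')_i|\le\nu$ for all $i$. Let $u^{\mathbf z}$ be a solution.

**Theorem 5.1.** *We have $\|a^{\mathbf z}-\hat a\|+|b(a^{\mathbf z})|\to0$ and $\|u^{\mathbf z}-\hat u\|+|b(u^{\mathbf z})|\to0$.*

**Proof.** By changes of norm $o_P(1)$, we may arrange that $\sum_i\hat a_i=0$, $|\hat u_i|\le1$ and $|\hat k_{2,i}|\le\nu$. The output vector differs from $\hat y$ by $o_P(1)$, because $\varphi$ is Lipschitz. Propositions 2.1 and 5.1 give $\Phi(\hat a)\to\mathcal P(a,0)$.

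Let $\Delta=\theta(a^{\mathbf z}-\hat a)$, where $\theta\in(0,1]$ is the largest number with $\|\Delta\|+|b(\Delta)|\le1$. Put $a'=\hat a+\Delta$. By convexity, $\Phi(a')\le\Phi(\hat a)$. For the first assertion it suffices to prove $\|\Delta\|+|b(\Delta)|\to0$.

*Step 1: weak convergence.* Every subsequence has a further subsequence along which the limits in Propositions 2.1 and 5.1(a),(b) hold almost surely, for the countably many elements used below. Fix such an outcome. Let $(\Delta_\infty,b_\infty)\in H_c\times\mathbb R$ be a limit point, in the sense that $b(\Delta)\to b_\infty$ and $\langle\Delta,\hat v\rangle\to\mathbb E\Delta_\infty v$ for these elements.

Take $\sigma,v$ in a countable dense subset of $\{v\in H_c:|v|\le1\}$, with $\hat\sigma,\hat v$ truncated to $[-1,1]$. Then
$$\Phi(a')\ge\nu\langle\hat\sigma,a'\rangle+\langle\hat v,\hat y-b(\Delta)\mathbf 1\rangle-\langle\widetilde{\mathbf K}\hat v,a'\rangle-\frac\varepsilon m\sum_i|\hat v_i|-o(1).$$
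Pass to the limit and take the supremum over $\sigma$ and $v$. This gives $\mathcal P(a+\Delta_\infty,b_\infty)\le\mathcal P(a,0)$, so the limit point is zero by Theorem 4.1. Hence $b(\Delta)\to0$, and $\langle\Delta,\hat v\rangle\to0$ for all $v\in H_c$.

*Step 2: approximate slackness.* Put $\eta_i'=y_i-(\mathbf Ka')_i$ and consider
$$\frac1m\sum_i\big[\nu|a_i'|-a_i'\hat k_{2,i}\big]+\frac1m\sum_i\big[|\eta_i'|_\varepsilon+\varepsilon|\hat u_i|-\hat u_i\eta_i'\big].\tag{5.4}$$
Its terms are nonnegative, and it equals $\Phi(a')-\mathcal D(u)+o_P(1)$. So it tends to zero.

The first bracket is at least $(\nu-|\hat k_{2,i}|)|a_i'|$. The second is at least
$$\min\{|\hat u_i|,1-|\hat u_i|\}\,|\eta_i'-\varepsilon\operatorname{sgn}\hat u_i|,$$
and it is at least $\hat u_i(\varepsilon-\eta_i')_+$ when $\hat u_i>0$.

*Step 3: strong convergence.* Consider the three events
$$\{a\ne0\},\qquad\{0<|u|<1\},\qquad\{a=0,\ \varepsilon<y-k_1<\varepsilon+1\}.$$
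Given $\alpha>0$, take $\kappa$ from Lemma 5.1 with $\pi=\pi_{10}=\pi_{01}$, with $L=2\nu+2$, and with $\pi'$ equal to half the probability of the third event.

For large $T$, approximate the three events by events with indicators in $H_T$. We require total error less than $\min\{\kappa,\pi'\}/4$, and we keep the third event disjoint from the first two. The attached indicator vectors define sets $I,J,F$. These satisfy the size conditions of Lemma 5.1 with probability tending to 1.

Let $G'$ be given by Proposition 5.1(c). It is independent of the three sets. By Step 2, Lemma 2.1(b) and Proposition 5.1(a),(c), conditions (5.2) hold with $M=\gamma I_m+G'G'^T$ outside $\kappa m$ indices, with probability tending to 1. Lemma 5.1 gives $\mathrm{Prob}\{\|\Delta\|\ge\alpha\}\to0$. This proves the first assertion.

*Step 4: the dual solution.* The common optimal value of (1.1) and its dual now tends to $\mathcal D(u)$. Put $\Delta=u^{\mathbf z}-\hat u$. Then $\|\Delta\|\le2$, and $b(u^{\mathbf z})=O_P(1)$ by dual feasibility and Proposition 2.1.

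As in Step 1, every weak limit point of $(u^{\mathbf z},b(u^{\mathbf z}))$ is feasible for the dual limit program and has value at least $\mathcal D(u)$. By Theorem 4.1 it equals $(u,0)$.

The duality gap between $\hat a$ and $u^{\mathbf z}$ tends to zero. This gap is (5.4) with $(a',\hat u,\hat k_2)$ replaced by $(\hat a,u^{\mathbf z},\mathbf Ku^{\mathbf z})$. By Lemma 2.1(b), with exceptional sets as in Step 3, $\Delta_i$ is small off $J$ and $(\widetilde{\mathbf K}\Delta)_i$ is small on $I$. Dual feasibility gives $(\widetilde{\mathbf K}\Delta)_i\le2\nu+1$ outside $o_P(m)$ indices. Proposition 5.1(c) and Lemma 5.1, with $I$ and $J$ exchanged, yield $\|\Delta\|\to0$. □

## 6. Risk and sparsity

We can now identify the limits of scheme (1.1).

**Theorem 6.1.** *Assume (A1)–(A3). Then the system (2.4) has a solution. For any solution, and any choice of minimizers of (1.1), the following limits hold in probability:*
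$$\mathcal E(f_{\mathbf z,\lambda})\to\mathcal R(\delta,\nu):=\mathbb E\,|y-\beta_1s-\omega_1|_\varepsilon,$$
$$\frac1m\#\{i:a_i^{\mathbf z}\ne0\}\to\mathcal N(\delta,\nu):=\mathrm{Prob}\{a\ne0\}.$$
*Moreover, the empirical law of $(\sqrt n\,x_i\cdot e,\ y_i,\ a_i^{\mathbf z},\ f_{\mathbf z,\lambda}(x_i))$ converges in $W_2$ to the law of $(s,y,a,k_1)$. In particular, these limits do not depend on which solution of (2.4) is used.*

**Proof.** Existence is Theorem 3.1. By Theorem 5.1 and Propositions 2.1 and 5.1,
$$\mathbf Ka^{\mathbf z}=\hat k_1+o_P(1),\qquad\mathbf Ku^{\mathbf z}=\hat k_2+o_P(1).$$
The convergence of the empirical law follows.

This convergence shows that the fraction of non-zero coefficients is at least $\mathrm{Prob}\{a\ne0\}-o_P(1)$. Conversely, $a_i^{\mathbf z}\ne0$ implies $|(\mathbf Ku^{\mathbf z})_i|=\nu$. So the fraction is at most $\mathrm{Prob}\{|k_2|=\nu\}+o_P(1)$. The two probabilities agree by Lemma 2.1(b).

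Finally, $b(a^{\mathbf z})\to0$ and $\mathbf s\cdot a^{\mathbf z}/n\to\delta\,\mathbb Esa=\beta_1$. Also
$$|G^Ta^{\mathbf z}|^2/n\to\delta\|(I+\sqrt\delta S^*)a\|_2^2=\delta\|w_1\|_2^2=\Sigma_{11}.$$
For a new uniform input $x$, two orthonormal coordinates of $\sqrt n\,x$ converge in $W_2$ to independent standard Gaussians. The limit of the risk now follows from Proposition 2.1. □

The limit also identifies which points become centers. By (2.1), $a\ne0$ exactly when
$$\Big|\chi+(\gamma+c)\operatorname{sgn}(r)\min\{1,|r|_\varepsilon/p\}\Big|>\nu .$$
The second term is the influence of a point's own output on its coefficient. It produces the following transition.

**Theorem 6.2.** *Assume (A1) and (A2), and fix $0<\nu_0<\gamma<\nu_1$.*

(i) *There are constants $c_0,C>0$, independent of $\delta$ and $\nu$, such that for all $\delta\ge4$,*
$$\mathcal N(\delta,\nu)\ge c_0-\frac1\delta\quad(\nu_0\le\nu<\gamma),\qquad\mathcal N(\delta,\nu)\le C\delta^{-1/3}\quad(\nu>\gamma).$$
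*Hence, for every sufficiently large $\delta$,*
$$\liminf_{\nu\uparrow\gamma}\mathcal N(\delta,\nu)>\limsup_{\nu\downarrow\gamma}\mathcal N(\delta,\nu).$$

(ii) *Let $t_0$ minimize $\mathbb E|y-ts|_\varepsilon$. As $\delta\to\infty$,*
$$\mathcal R(\delta,\nu)\to\mathbb E|y-t_0s|_\varepsilon$$
*uniformly for $\nu\in[\nu_0,\nu_1]\setminus\{\gamma\}$. For each fixed $\nu\in(0,\gamma)$, we have $\mathcal N(\delta,\nu)\to\mathrm{Prob}\{|y-t_0s|>\varepsilon\}$.*

**Proof.** Put $Z=\beta_1s+\omega_1$, so that $r=y-Z$. By (2.4) and Lemma 2.1(a),
$$\|w_1\|_2\le\frac{\|Z\|_2}{\sqrt\delta},\qquad\|w_2\|_2\le\frac{\|\chi\|_2}{\sqrt\delta},\qquad\mathbb E\,a(\chi+w_2)=\mathbb E\,u(Z+w_1)=\frac{\mathbb EZ\chi}\delta.\tag{6.1}$$
Since $\mathcal P(a,0)\le\mathcal P(0,0)$, the norms $\|a\|_1$ and $\|k_1\|_1$ are bounded for $\nu\ge\nu_0$. The variable $Z=k_1-\gamma a-w_1$ is Gaussian, so
$$\sqrt{2/\pi}\,\|Z\|_2\le C+\delta^{-1/2}\|Z\|_2 .$$
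Thus $\|Z\|_2\le C$ for $\delta\ge4$ and $\nu\ge\nu_0$. Note also that the density of $r$ is bounded by $\sup\varpi$, which is finite by (A2).

(i) Let $\nu_0\le\nu<\gamma$. State $00$ cannot occur on $\{\chi\ge0,\ r>\varepsilon\}$. Indeed, there it would force $u=1$ and $k_2=\chi+\gamma+c>\nu$. This event has probability at least some $c_0>0$, because $\chi$ is symmetric, $\|\varphi(s)-Z\|_2\le C$, and $\zeta$ is independent with a positive density. Therefore
$$\mathcal N=1-\pi_{00}-\pi_{01}\ge c_0-1/\delta .$$

Now let $\nu>\gamma$. Then $a(\chi+w_2)=\nu|a|-\gamma au\ge0$, and (6.1) gives
$$\mathbb E\big(|a|\,|\chi+w_2|\big)\le C\|\chi\|_2/\delta .$$
Put $t=\delta^{-1/3}$. Since $\chi$ is Gaussian, Chebyshev's inequality and (6.1) give
$$\mathrm{Prob}\{|\chi+w_2|\le t\|\chi\|_2\}\le2t+\frac1{\delta t^2}=3t .$$
By Markov's inequality, $\mathrm{Prob}\{|a|>t\}\le Ct$. Likewise $\mathrm{Prob}\{|w_1|>t\}\le Ct$. In state $11$ we have $r=\pm\varepsilon+\gamma a+w_1$, so $\pi_{11}\le Ct$. Adding $\pi_{10}<1/\delta$ proves (i).

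(ii) Let $\delta\to\infty$, with $\nu$ varying in $[\nu_0,\nu_1]\setminus\{\gamma\}$. We have $|\chi+w_2|\le\nu_1+\gamma$. By (6.1), $\|\chi\|_2$ is therefore bounded and $w\to0$ in $L^2$. Since $\chi$ is Gaussian, it follows that $\chi\to0$. Thus
$$\gamma u+o_P(1)\in\nu\,\partial|a|,\qquad r-w_1-\gamma a\in\partial U(u).$$

Suppose that $r-w_1>\varepsilon$. Then either $a>0$ or $u=1$, and in both cases $u=\min\{1,\nu/\gamma\}+o_P(1)$. The case $r-w_1<-\varepsilon$ is symmetric. If $|r-w_1|<\varepsilon$, then $u\ne0$ would force $au<0$, an event of vanishing probability. Writing $\sigma(r)=\operatorname{sgn}(r)\mathbf 1_{\{|r|>\varepsilon\}}$, we obtain
$$u=\min\{1,\nu/\gamma\}\,\sigma(r)+o_P(1).\tag{6.2}$$

By (6.1), $\mathbb EuZ\to0$, and $\mathbb Eus=\beta_2/\delta\to0$. Since $\sigma(r)$ is a subgradient of $|\cdot|_\varepsilon$ at $r$, relation (6.2) yields
$$\mathbb E|y-t_0s|_\varepsilon\ge\mathbb E|r|_\varepsilon+\mathbb E\,\sigma(r)(Z-t_0s)=\mathcal R(\delta,\nu)+o(1).$$
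Jensen's inequality gives $\mathcal R(\delta,\nu)\ge\mathbb E|y-t_0s|_\varepsilon$. This proves the limit of the risk.

The function $t\mapsto\mathbb E|\zeta-t|_\varepsilon$ is strictly convex, so this limit forces $\beta_1\to t_0$ and $\Sigma_{11}\to0$. For fixed $\nu<\gamma$ we may take $\nu_0\le\nu$. The case analysis leading to (6.2) then shows that $\{0<|u|<1\}$ and $\{|r|>\varepsilon\}$ differ by a set of vanishing probability. By Lemma 2.1(c), $\mathcal N=\mathrm{Prob}\{0<|u|<1\}$, and the last assertion follows. □

The results do not cover the critical value $\nu=\gamma$, asymmetric output distributions or non-uniform inputs.
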